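\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\Cn}{\widehat{\mathcal{C}}_k}
\newcommand{\mup}{\mu_{\mathbb{P}}}
\newcommand{\mun}{\hat{\mu}_{\mathbb{P}}}
\newcommand{\mul}{\hat{\mu}_{\lambda}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}

\title{Error Bounds for Spectral Kernel Mean Estimation\\ via Source Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

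\begin{abstract}
Spectral filtering turns the empirical kernel mean into a large family of shrinkage estimators. Muandet, Sriperumbudur and Sch\"olkopf \cite{MSS} bounded the error of these estimators when the kernel mean lies in the range of a power of the covariance operator. Their proof treats small and large powers separately, using a perturbation theorem for operator monotone functions, an operator Lipschitz estimate, and two concentration bounds. This paper gives a complete proof, about a page long, which treats all powers at once. It truncates the source element at the noise level and then applies the Cauchy--Schwarz inequality. The only results it quotes are the spectral theorem for compact operators and McDiarmid's inequality, and the latter is used once.
\end{abstract}

\section{Introduction}

The kernel mean $\mup$ represents a distribution $\PP$ by one element of a reproducing kernel Hilbert space (RKHS), and it usually has to be estimated from a sample. Shrinkage can improve on the sample average \cite{Stein14,KMSE16}. The estimator $\mul$ of \cite{MSS}, called the Spectral-KMSE, shrinks the average along each eigenvector of the empirical covariance operator $\Cn$ by an amount that a filter function prescribes. The main theorem of that paper \cite[Theorem 5]{MSS} is a finite-sample bound on $\|\mul-\mup\|$ under the \emph{source condition} $\mup=\Ck^\beta h$, where $\Ck$ is the population covariance operator and $\beta>0$.

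The difficulty is that the assumption concerns $\Ck$, the filter acts on $\Cn$, and these operators need not commute. In \cite{MSS} it is resolved by bounding $\|\Ck^\beta-\Cn^\beta\|_{op}$. For $\beta\le1$ the bound comes from a theorem on operator monotone functions \cite[Theorem 1]{BPR}. For $\beta\ge1$ it comes from a Hilbert--Schmidt estimate for Lipschitz functions of operators, attributed to Maurer in \cite[Lemma 6]{MSS} (see also \cite{Kittaneh}). Concentration bounds for the mean \cite{Gretton} and for the covariance operator \cite{RBD} finish the proof.

The related analyses that we know of either treat one filter, as \cite[Theorem 13]{KMSE16} does for Tikhonov regularization, or rely on the same operator theory. The shortest standard treatment of $\beta<1$ quotes \cite[Theorem X.1.1]{Bhatia}, as in \cite[Proposition 5.6]{BM}. It needs the L\"owner--Heinz theorem, which says that $t\mapsto t^\beta$ is operator monotone. In regression, \cite{GS} allows source functions that are not operator monotone. That argument needs a lower bound on $\lambda$, and it uses the Cordes inequality, which is an equivalent form of the L\"owner--Heinz theorem.

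In this work, we do not bound $\Ck^\beta-\Cn^\beta$ at all. It is enough that $\mup$ be close to $\Cn^\beta u$ for \emph{some} $u$ with $\|u\|\le\|h\|$, and the operator theory was needed only because of the choice $u=h$. We obtain $u$ by deleting the components of $h$ whose eigenvalues lie below the noise level. The deleted components contribute little to $\mup$, and each remaining one is handled by a scalar inequality. This removes both operator monotonicity and the division into two ranges of $\beta$.

Several ideas are borrowed. Replacing an exact source condition by an approximate one is a familiar device in inverse problems (see, e.g., \cite{HDK}). Our estimate for a retained component is the one-vector form of the computation behind the Lipschitz estimate mentioned above. The final error decomposition is that of \cite{MSS} with $u$ in place of $h$. Combining a second moment with McDiarmid's inequality is standard for kernel means \cite{Gretton,TSM}.

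Section~\ref{sec:estimator} recalls the estimator, and Section~\ref{sec:theory} states the results. The whole proof of the error bound is in Appendices~\ref{app:transfer} and~\ref{app:bound}. The other appendices contain complements that the proof does not use.

\section{Spectral kernel mean shrinkage estimator}\label{sec:estimator}

\textbf{Preliminaries:} The setting is that of \cite{MSS}. The kernel $k$ is continuous on a separable topological space $\X$, so its RKHS $\Hk$ is separable, and $\kappa:=\sup_x\sqrt{k(x,x)}\in(0,\infty)$. Write $k_x:=k(x,\cdot)$. For an i.i.d.\ sample $x_1,\dots,x_n$ from $\PP$, put
\[
\mup:=\int k_x\,\mathrm{d}\PP(x),\quad
\mun:=\frac1n\sum_{j=1}^n k_{x_j},\quad
\Ck:=\int k_x\otimes k_x\,\mathrm{d}\PP(x),\quad
\Cn:=\frac1n\sum_{j=1}^n k_{x_j}\otimes k_{x_j}.
\]
The Hilbert--Schmidt norm is given by $\|A\|_{HS}^2=\sum_i\|Ae_i\|^2$ for any orthonormal basis (ONB) $(e_i)_i$. Since $\|k_x\otimes k_x\|_{HS}=\|k_x\|^2\le\kappa^2$, both $\Ck$ and $\Cn$ are positive Hilbert--Schmidt operators of norm at most $\kappa^2$. By the spectral theorem, each has an ONB of eigenvectors, with eigenvalues in $[0,\kappa^2]$. We denote the eigenpairs of $\Ck$ by $(\gamma_i,\psi_i)$. A function of either operator is defined by applying the function to the eigenvalues. Parseval's identity in an eigenbasis of $\Cn$ then shows that
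\begin{equation}\label{eq:parseval}
|p|\le|q|\ \text{ on }[0,\kappa^2]
\quad\Longrightarrow\quad
\|p(\Cn)f\|\le\|q(\Cn)f\|\ \text{ for all }f\in\Hk.
\end{equation}

\noindent\textbf{The estimator:} Given a filter function $g_\lambda:[0,\kappa^2]\to\RR$, the Spectral-KMSE is
\begin{equation}\label{eq:estimator}
\mul:=\Cn\,g_\lambda(\Cn)\,\mun .
\end{equation}
It can be computed from the Gram matrix $\K:=[k(x_j,x_l)/n]_{j,l}$, normalized so that its spectrum lies in the domain of $g_\lambda$. Indeed, the map $\Phi a:=\sum_j a_jk_{x_j}$ satisfies $\Cn\Phi=\Phi\K$. Hence $q(\Cn)\Phi=\Phi q(\K)$ for every function $q$, as one checks on eigenvectors of $\K$. With $\mathbf{1}_n:=(1/n,\dots,1/n)^\top$, this gives the coefficient form $\mul=\Phi\, g_\lambda(\K)\K\mathbf{1}_n$ used in \cite{MSS}.

\begin{definition}[{\cite[Definition 1]{MSS}}]\label{def:filter}
Let $r_\lambda(\gamma):=1-\gamma g_\lambda(\gamma)$. The family $(g_\lambda)_{0<\lambda\le\kappa^2}$ is \emph{admissible}, with positive constants $B,C,D,\eta_0$, if for all $\lambda\in(0,\kappa^2]$, $\gamma\in[0,\kappa^2]$ and $\eta\in(0,\eta_0]$,
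\[
\mathrm{(C1)}\ \ |\gamma g_\lambda(\gamma)|\le B,\qquad
\mathrm{(C2)}\ \ |r_\lambda(\gamma)|\le C,\qquad
\mathrm{(C3)}\ \ |r_\lambda(\gamma)|\gamma^\eta\le D\lambda^\eta .
\]
\end{definition}

\section{Theoretical properties of Spectral-KMSE}\label{sec:theory}

Fix $\beta>0$, and put
\[
b:=\min\{1,\beta\},\qquad m:=\max\{1,\beta\},\qquad
\theta:=\kappa^{2(\beta-b)},\qquad \tau:=(1+m)\theta .
\]
Thus $\tau=2$ whenever $\beta\le1$. Our first result is deterministic. It converts a source condition for $\Ck$ into an approximate source condition for $\Cn$.

\begin{proposition}\label{prop:transfer}
Let $\eps>0$ satisfy $\|\Ck-\Cn\|_{HS}\le\eps$. Then for every $h\in\Hk$ there is $u\in\Hk$ with
\[
\|u\|\le\|h\|\qquad\text{and}\qquad \|\Ck^\beta h-\Cn^\beta u\|\le\tau\eps^b\|h\|.
\]
\end{proposition}

Condition (C3) controls the effect of the filter on $\Cn^\beta u$, and (C2) controls its effect on the remainder. This leads to the bound of \cite[Theorem 5]{MSS}. Below, $\mathcal{R}$ denotes the range, and $\Ck^{-\beta}\mup$ is the solution of $\Ck^\beta h=\mup$ of least norm.

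\begin{theorem}\label{thm:bound}
Let $g_\lambda$ be admissible, let $\mup\in\mathcal{R}(\Ck^\beta)$, and put $\eta:=\min\{\beta,\eta_0\}$. For every $n\ge1$ and $\delta>0$, with probability at least $1-3e^{-\delta}$, all $\lambda\in(0,\kappa^2]$ satisfy
\begin{equation}\label{eq:bound}
\|\mul-\mup\|\le
\frac{2\kappa B+\kappa B\sqrt{2\delta}}{\sqrt n}
+D\kappa^{2(\beta-\eta)}\lambda^{\eta}\,\|\Ck^{-\beta}\mup\|
+C\tau\,\frac{(2\sqrt2\,\kappa^2\sqrt\delta)^{b}}{n^{b/2}}\,\|\Ck^{-\beta}\mup\| .
\end{equation}
In particular, $\|\mul-\mup\|=O_\PP(n^{-\min\{1/2,\beta/2\}})$ whenever $\lambda=O(n^{-b/(2\eta)})$.
\end{theorem}

\begin{remark}
(\emph{i}) The factor $\kappa^{2(\beta-\eta)}$ is absent from the statement printed in \cite{MSS}. It is at most $1$ if $\beta\le\eta_0$ or $\kappa\le1$, and then \eqref{eq:bound} gives the printed inequality. If $\beta>\eta_0$ and $\kappa>1$, the printed inequality can fail, so a correction is necessary (see \S\ref{app:constants}). The rates are unaffected.

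(\emph{ii}) In \cite{MSS}, $\tau$ is an unspecified constant independent of $\lambda$ and $n$. The value produced by the proof there depends on $\beta$ and $\kappa$, as ours does. In \S\ref{app:constants} we show that this dependence is unavoidable, and that other choices of $u$ lower $\tau$ to $m\theta$, the value given by the operator inequalities.

(\emph{iii}) The theorem has content only for $\delta>\log3$. In that range our proof gives the slightly better probability $1-e^{-\delta}$.
\end{remark}

The source condition is what allows $\lambda$ to be comparatively large. If one asks only for the rate $n^{-1/2}$ with a suitable $\lambda$, it can be dropped, by the following observation.

\begin{proposition}\label{prop:free}
Let $g_\lambda$ be admissible and $\nu:=\min\{1/2,\eta_0\}$. For every sample, $\|\mul-\mun\|\le D\kappa^{1-2\nu}\lambda^\nu$. Consequently, for every $\PP$, we have $\|\mul-\mup\|=O_\PP(n^{-1/2})$ whenever $\lambda=O(n^{-1/(2\nu)})$.
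\end{proposition}

For the Tikhonov filter, for example, Proposition~\ref{prop:free} gives the rate $n^{-1/2}$ when $\lambda=O(n^{-1})$. If $\beta\ge1$, Theorem~\ref{thm:bound} gives the same rate already when $\lambda=O(n^{-1/2})$.

\section{Conclusion}

The error bound for the Spectral-KMSE can be proved without perturbation theorems for functions of operators. After the source element is truncated at the noise level, the inequalities of Bernoulli and Cauchy--Schwarz handle every $\beta>0$ together, for every admissible filter and with no constraint linking $\lambda$ to $n$.

\newpage
\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

Write $h=\sum_ih_i\psi_i$ and take $u:=\sum_{\gamma_i>\eps}h_i\psi_i$. Then $\|u\|\le\|h\|$ and
\begin{equation}\label{eq:split}
\Ck^\beta h-\Cn^\beta u
=\sum_{\gamma_i\le\eps}h_i\gamma_i^\beta\psi_i
+\sum_{\gamma_i>\eps}h_i\,(\gamma_i^\beta I-\Cn^\beta)\psi_i .
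\end{equation}
In the first sum $\gamma_i^\beta=\gamma_i^{\beta-b}\gamma_i^b\le\theta\eps^b$, so by orthogonality this sum has norm at most $\theta\eps^b\|h\|$.

For the second sum, let $L:=m\theta\eps^{b-1}$. If $0\le s\le t\le\kappa^2$ and $t>\eps$, then $m\ge\beta$ and Bernoulli's inequality give
\[
t^\beta-s^\beta\le t^\beta\bigl(1-(s/t)^m\bigr)\le m\,t^{\beta-b}\,t^{b-1}(t-s)\le L(t-s).
\]
Thus, when $\gamma_i>\eps$, we have $|\gamma_i^\beta-\gamma^\beta|\le L|\gamma_i-\gamma|$ for all $\gamma\in[0,\kappa^2]$. By \eqref{eq:parseval},
\[
\|(\gamma_i^\beta I-\Cn^\beta)\psi_i\|\le L\|(\gamma_iI-\Cn)\psi_i\|=L\|(\Ck-\Cn)\psi_i\| .
\]
By the Cauchy--Schwarz inequality, the second sum in \eqref{eq:split} therefore has norm at most
\[
L\sum_i|h_i|\,\|(\Ck-\Cn)\psi_i\|\le L\|h\|\,\|\Ck-\Cn\|_{HS}\le m\theta\eps^b\|h\| .
\]
The two bounds add up to $\tau\eps^b\|h\|$. \qed

\section{Proof of Theorem \ref{thm:bound}}\label{app:bound}

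We use McDiarmid's inequality \cite{McD}: if a measurable function $Z$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $Z\le\EE Z+c\sqrt{n\delta/2}$ with probability at least $1-e^{-\delta}$.

We may assume $\delta\ge1$, since otherwise $1-3e^{-\delta}<0$. Let
\[
Z:=\max\bigl\{\kappa^{-1}\|\mun-\mup\|,\ \kappa^{-2}\|\Cn-\Ck\|_{HS}\bigr\}.
\]
Each entry has the form $\|\frac1n\sum_j(\xi_j-\EE\xi_j)\|$ with $\xi_j=\xi(x_j)$ in the unit ball of a Hilbert space. Such a quantity changes by at most $2/n$ when one $x_j$ is changed, and by independence its mean square is $\frac1n\EE\|\xi_1-\EE\xi_1\|^2\le\frac1n$. Hence $Z$ changes by at most $2/n$, and $\EE Z\le(\EE Z^2)^{1/2}\le\sqrt{2/n}$. So $Z\le(\sqrt2+\sqrt{2\delta})/\sqrt n$ with probability at least $1-e^{-\delta}$. On this event, as $\delta\ge1$,
\[
\|\mun-\mup\|\le\frac{2\kappa+\kappa\sqrt{2\delta}}{\sqrt n}
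\qquad\text{and}\qquad
\|\Cn-\Ck\|_{HS}\le\eps:=\frac{2\sqrt2\,\kappa^2\sqrt\delta}{\sqrt n}.
\]

Let $h:=\Ck^{-\beta}\mup$, and take $u$ from Proposition~\ref{prop:transfer}. By \eqref{eq:estimator},
\[
\mul-\mup=\Cn g_\lambda(\Cn)(\mun-\mup)-r_\lambda(\Cn)\Cn^\beta u-r_\lambda(\Cn)(\Ck^\beta h-\Cn^\beta u).
\]
By (C3), $|r_\lambda(\gamma)|\gamma^\beta\le D\kappa^{2(\beta-\eta)}\lambda^\eta$ on $[0,\kappa^2]$. Together with (C1), (C2) and \eqref{eq:parseval}, this yields
\[
\|\mul-\mup\|\le B\|\mun-\mup\|+D\kappa^{2(\beta-\eta)}\lambda^\eta\|h\|+C\tau\eps^b\|h\|,
\]
and \eqref{eq:bound} follows. For fixed $\delta$ and $\lambda=O(n^{-b/(2\eta)})$, each term of \eqref{eq:bound} is $O(n^{-b/2})$. \qed

\section{Proof of Proposition \ref{prop:free}}\label{app:free}

For $f\in\Hk$ we have $\langle\mun,f\rangle^2=(\frac1n\sum_jf(x_j))^2\le\frac1n\sum_jf(x_j)^2=\|\Cn^{1/2}f\|^2$. Therefore
\[
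\|\mul-\mun\|=\sup_{\|f\|=1}\langle\mun,r_\lambda(\Cn)f\rangle
\le\sup_{0\le\gamma\le\kappa^2}\gamma^{1/2}|r_\lambda(\gamma)|
\le D\kappa^{1-2\nu}\lambda^\nu
\]
by (C3). The rate follows because $\EE\|\mun-\mup\|^2\le\kappa^2/n$. \qed

\section{The constants in Theorem \ref{thm:bound}}\label{app:constants}

For the two examples below, let $\X=\{0,1\}$, $k(x,y)=\kappa^2xy$ and $\PP(\{1\})=p>0$, and let $\hat p$ be the proportion of ones in the sample. Identify $\Hk$ with $\RR$ through $k_x\mapsto\kappa x$. Then $\mup=\kappa p$, $\mun=\kappa\hat p$, $\Ck=\kappa^2p$, $\Cn=\kappa^2\hat p$ and $\|\Ck^{-\beta}\mup\|=\kappa^{1-2\beta}p^{1-\beta}$.

\paragraph{The factor $\kappa^{2(\beta-\eta)}$ cannot be omitted.}
The Tikhonov filter $g_\lambda(\gamma)=1/(\gamma+\lambda)$ is admissible with $B=C=D=\eta_0=1$. Take $p=\lambda=1$ and $\kappa=\beta=2$. Then $\|\mul-\mup\|=2/5$ almost surely for every $n$. Without the factor, the right-hand side of \eqref{eq:bound} tends to $1/8$ as $n\to\infty$, for any fixed $\tau$ and $\delta$.

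\paragraph{The constant $\tau$ must depend on $\beta$ and $\kappa$.}
Let $\beta>1$. The truncated SVD filter, equal to $1/\gamma$ for $\gamma\ge\lambda$ and to $0$ otherwise, is admissible with $B=C=D=1$ and $\eta_0=\beta$. Take $p=1-1/\beta$, $\sigma=\sqrt{p(1-p)}$, $\lambda=\kappa^2(p-\sigma/\sqrt n)$ and $\delta=3$. On the event $\hat p<p-\sigma/\sqrt n$ we have $\mul=0$, so the error is $\kappa p$. By the central limit theorem, the probability of this event tends to $0.158\ldots>3e^{-3}$. For large $n$ the right-hand side of \eqref{eq:bound} must therefore be at least $\kappa p$. That right-hand side equals
\[
\kappa p+\frac{\kappa}{\sqrt n}\Bigl(2+\sqrt6-\beta\sigma+2\sqrt6\,\tau\kappa^{2-2\beta}p^{1-\beta}\Bigr)+O(1/n).
\]
Since $\beta\sigma=\sqrt{\beta-1}$ and $p^{1-\beta}\le e$, any valid constant $\tau\ge0$ satisfies
\[
\tau\ge\kappa^{2(\beta-1)}\,\frac{\sqrt{\beta-1}-2-\sqrt6}{2\sqrt6\,e}.
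\]

\paragraph{The constant $\tau$ can be lowered to $m\theta$.}
For $\beta\ge1$, the scalar inequality in \S\ref{app:transfer} holds without the restriction $t>\eps$. We may then take $u=h$, and the first sum in \eqref{eq:split} disappears.

For $\beta<1$, we use a soft truncation, namely the classical Lipschitz approximation $\varphi(t):=\min\{t^\beta,\ell t\}$ with $\ell:=\beta\eps^{\beta-1}$. It is concave and increasing with initial slope $\ell$, hence $\ell$-Lipschitz. The tangent to $t^\beta$ at $\eps$ shows that $0\le t^\beta-\varphi(t)\le(1-\beta)\eps^\beta$. Let $u:=w(\Cn)h$ with $w(t):=\min\{1,\ell t^{1-\beta}\}$. Then $\|u\|\le\|h\|$ and $\Cn^\beta u=\varphi(\Cn)h$, so
\[
\Ck^\beta h-\Cn^\beta u=\sum_ih_i\bigl(\gamma_i^\beta-\varphi(\gamma_i)\bigr)\psi_i+\sum_ih_i\bigl(\varphi(\gamma_i)I-\varphi(\Cn)\bigr)\psi_i .
\]
Estimating the two sums as in \S\ref{app:transfer} bounds the norm by $\bigl((1-\beta)\eps^\beta+\ell\eps\bigr)\|h\|=\eps^\beta\|h\|$, which gives $\tau=1=m\theta$.

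\end{document}
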